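\documentclass[journal,letterpaper]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\query}{\mathsf{query}}
\newcommand{\Build}{\mathsf{Build}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Time Lower Bounds for Logarithmic Regret Per Switch for Mixable Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running time needed to compete against switching estimations under a mixable loss when the static problem is easy, i.e., when a base algorithm has regret $K\log n+O(1)$ over any $n$ consecutive rounds at polylogarithmic cost per round. Known mixtures achieve near-logarithmic regret per switch in near-linear time. We ask whether any algorithm, of any structure and with any amount of memory, can do better. For every search problem, we construct a square loss problem on which a deterministic algorithm that beats the known trade-off between time and regret yields a polynomial-size data structure that beats linear scan. When linear scan is optimal, the best regret per switch in time $T^{1+\gamma}$ is $(K\pm5)\sum_{j\ge0}(1-j\gamma)_+\log T$. Hence, near-linear time rules out logarithmic regret per switch, and the best leading constant needs essentially quadratic time. This holds unconditionally when the side information is a long vector in random-access memory. For inputs of near-linear total length, it is conditional on a form of the curse of dimensionality, and any polynomial lower bound on the search time already gives the order $\gamma^{-1}\log T$. Under this weaker condition, randomized algorithms incur $\Omega(\log(1/\gamma)\log T)$ regret for one switch under the log-loss.
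\end{abstract}

\section{Introduction}

\subsection{Online Learning with Mixable Losses}
In each round $t=1,\ldots,T$ of online learning \cite{cesa}, a learner receives side information $\lambda_t$, produces an estimation $\theta_t$, observes an outcome $x_t$ and incurs the loss $l_t(\theta_t)=l(\theta_t,x_t)$. Estimations can be combined very cheaply when the loss has the following property.

\begin{definition}
A loss is $\alpha$-mixable if, for any estimations $\theta_i$ with probabilities $P_i$, some $\hat\theta$ satisfies
\begin{align*}
e^{-\alpha l(\hat\theta,x)}\ge\sum_iP_ie^{-\alpha l(\theta_i,x)}\quad\text{for all }x.
\end{align*}
\end{definition}

\begin{example}
The square loss on $[-1,1]$ is $\frac12$-mixable, with a closed form for $\hat\theta$ \cite{vovk2001}. The log-loss, measured in bits, is $(\ln2)$-mixable with $\hat\theta=\sum_iP_i\theta_i$.
\end{example}

\subsection{Notion of Regret and Oracle}
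An expert is a rule that maps the past and the current side information to an estimation. Given a class of experts, a static oracle selects one of them in hindsight. A dynamic oracle divides time into $S$ segments and selects one expert for each. The regret is the excess of the learner's loss over the oracle's loss. We consider classes whose static problem is solved by a fast base algorithm with logarithmic regret.

\subsection{Competing Against Switching Estimations in Limited Time}
The usual approach to the dynamic problem is to mix runs of the base algorithm that start at different times. Keeping all runs gives $O(\log T)$ regret per switch in quadratic time, and keeping $O(\log T)$ of them gives $O(\log^2T)$ \cite{willems,hazan2009}. Gy\"orgy, Linder and Lugosi \cite{gyorgy} interpolate between the two: $O(D\log T)$ parallel runs give $O(\log^2T/\log D)$ per switch for $2\le D\le T$. A similar trade-off appears in \cite{zhang}. Gokcesu and Gokcesu \cite{gokcesu} give a horizon-free schedule that comes close to both ends at once, with $T^{1+o(1)}$ time and $\log^{1+o(1)}(T/S)$ regret per switch. This raises the question of whether either $o(1)$ can be removed.

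A bound on restart schedules would not answer it. An algorithm may store the whole input, replay it, merge the states of different runs, spend most of its time on a few rounds, or ignore the base algorithm altogether.

The closest lower bounds that we know of address other questions. Lu and Hazan \cite{lu} show a limit of the recursion by which restart schedules are analyzed. Hazan and Koren \cite{koren} bound the time needed for static regret in an oracle model. Assos, Brahmbhatt and Hazan \cite{assos} show, under a planted clique conjecture, that polynomial-time algorithms cannot fully exploit an oracle that returns to earlier estimations. Their separation is in the dimension and disregards logarithmic factors. In our question, the optimal regret is achievable in polynomial time, and the logarithmic factor is what is at stake.

\subsection{Contributions and Organization}
We show that the trade-off of \cite{gyorgy,gokcesu} is inherent in the dynamic problem, down to its leading constant when $K$ is large. The main result is an unconditional reduction from static data structures to tracking.

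\subsubsection{Problem Description}
Section~\ref{sec:pre} defines the learning problem, the model of computation and the search problems.

\subsubsection{Achievable Regret}
Section~\ref{sec:upper} records the known upper bound with its leading constant.

\subsubsection{Problem Design}
Section~\ref{sec:design} turns any search problem into an expert class whose static problem is easy.

\subsubsection{Adversary Design}
Section~\ref{sec:adv} proves the reduction (Theorem~\ref{thm:main}).

\subsubsection{Sub-Quadratic Complexity}
Section~\ref{sec:poly} determines the regret per switch in time $T^{1+\gamma}$.

\subsubsection{Near-Linear Complexity}
Section~\ref{sec:near} shows that neither $o(1)$ in \cite{gokcesu} can be removed.

\subsubsection{Randomization}
Section~\ref{sec:rand} gives a lower bound for randomized algorithms. Section~\ref{sec:con} concludes.

\section{Problem Description}\label{sec:pre}
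Throughout, $\log$ has base $2$, $(y)_+=\max(y,0)$, and $T=2^L$ with $L$ a sufficiently large integer.

\subsection{The Static and the Dynamic Problem}
As in \cite{gyorgy}, the expert class is fixed and known to the learner. Let $\theta_{e,t}$ be the estimation of expert $e$ in round $t$. The dynamic regret is
\begin{align*}
R_{S,T}\triangleq\sum_{t=1}^Tl_t(\theta_t)-\min_{e_1,\ldots,e_T}\sum_{t=1}^Tl_t(\theta_{e_t,t}),
\end{align*}
where $e_t$ may change at most $S-1$ times.

\begin{assumption}\label{ass:base}
There is a base algorithm which, started in any round without access to the earlier ones, has regret at most $K\log n+3$ against every expert over its first $n$ rounds, for every $n$ and every input.
\end{assumption}

This is the assumption of \cite{gokcesu} with an explicit constant. The mixtures there use nothing else about the problem except mixability, so they apply in our setting.

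\subsection{Model of Computation}
Algorithms run on a random-access machine with $O(L)$-bit words and may know $T$ and $S$. All inputs received so far remain in read-only memory. The outcome $x_{t-1}$ is delivered together with $\lambda_t$. The time of round $t$ is the number of steps from this delivery until the output of $\theta_t$, which occupies $O(1)$ words.

\begin{definition}
An algorithm has complexity $C$ if its total time is at most $TC$ on every input. For a randomized algorithm, we count the expected time.
\end{definition}

There is no further limit on memory or on the time of a single round. Our own mixtures use floating-point weights with $O(L)$ bits. A relative error of $T^{-3}$ per round changes their regret by $o(1)$.

\subsection{Search Problems}
A \emph{predicate} $Q(v,q)\in\{0,1\}$ takes a key $v$ of $L^{O(1)}$ bits and a query $q$ of at most $T$ bits. It must be computable in $L^{O(1)}$ steps given random access to $q$. We call $Q$ \emph{short} if its queries also have $L^{O(1)}$ bits. A query $q$ \emph{matches} a set $V$ of keys if $Q(v,q)=1$ for some $v\in V$.

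\begin{definition}\label{def:hard}
An index for $V$ is a deterministic program and a table, of at most $T^3$ words in total, that decides for every $q$ whether $q$ matches $V$. The time to build it is not counted. Let $H_Q(D)$ be the least $h$ such that every set of at most $D$ keys has an index with worst-case query time $h$. For $0<\delta\le1$, the predicate is $\delta$-hard if
\begin{align*}
H_Q(D)\ge D^{\delta}/T^{o(1)}\quad\text{uniformly in }D\le T.
\end{align*}
It is strongly $\delta$-hard if $T^{o(1)}$ can be replaced by $L^{O(1)}$.
\end{definition}

Thus, $1$-hardness says that a linear scan of the keys is essentially optimal.

\begin{example}\label{ex:coord}
Let $v\in\{1,\ldots,T\}$, let $q\in\{0,1\}^T$ be stored with one bit per cell, and let $Q(v,q)=q_v$. On the all-zero query, an index must read $q_v$ for every $v\in V$. Hence $H_Q(D)\ge D$, and $Q$ is strongly $1$-hard.
\end{example}

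For this predicate, all of our results on deterministic algorithms are unconditional. However, a fast learner cannot read its whole input. With a short predicate, the whole input has $TL^{O(1)}$ bits and the obstacle is purely computational. Polynomial lower bounds for explicit data structure problems with short queries are open, so in that case we need an assumption.

\begin{assumption}\label{ass:hard}
Some short predicate is $\delta$-hard for some $\delta>0$.
\end{assumption}

This is a quantitative form of the curse of dimensionality, which is conjectured for partial match and exact nearest neighbor search \cite{bor,ggks}. One hard predicate of any kind suffices.

\begin{example}\label{ex:sat}
Let $Q(v,q)$ be the value of the Boolean circuit $q$ at the input $v$. Suppose that, for some fixed $b$, satisfiability of circuits with $N$ inputs and $N^b$ gates needs $2^{N-o(N)}$ steps for all large $N$, even with $2^{3N/4}$ words of advice. Put $N=4L$ and $n=\lfloor\log D\rfloor$. An index for $\{0,1\}^n$, used as advice, decides satisfiability with one query for each assignment of the other $N-n$ inputs. Hence $2^{N-n}(H_Q(D)+L^{O(1)})\ge2^{N-o(N)}$, so $Q$ is short and $1$-hard.
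\end{example}

This splitting argument is due to Williams \cite{williams}, and the use of the index as advice follows \cite{ggks}. We make no hypothesis about $k$-CNF formulas, for which subexponential algorithms were announced in 2026 (see \cite{eth}). To our knowledge, those algorithms do not extend to general circuits of polynomial size.

\section{Achievable Regret}\label{sec:upper}
We use the standard mixture bound \cite{vovk1999,herbster}, in the form of \cite[Lemma~1]{gokcesu}.

\begin{lemma}\label{lem:mix}
Let the loss be $\alpha$-mixable. Let $\tau_t(i,j)\ge0$ be transition weights between hyper-experts, with $\sum_j\tau_t(i,j)\le1$ and a fixed initial state $I_0$. The exponentially weighted mixture with these transitions satisfies, for every path $I_1,\ldots,I_n$,
\begin{align*}
\sum_{t=1}^nl_t(\theta_t)\le\sum_{t=1}^nl_t(\theta_{I_t,t})-\frac1\alpha\ln\prod_{t=1}^n\tau_t(I_{t-1},I_t).
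\end{align*}
\end{lemma}

Both our upper and lower bounds are expressed through
\begin{align*}
\Lambda_D(y)\triangleq\sum_{j\ge0}(\log y-j\log D)_+,\qquad y\ge1.
\end{align*}
Comparison with an integral gives
\begin{align}
\frac{\log^2y}{2\log D}\le\Lambda_D(y)\le\frac{\log^2y}{2\log D}+\log y.\label{eq:Lambda}
\end{align}
The next result combines the schedule of \cite{gyorgy} with the weights of \cite{gokcesu}. We include its proof only to obtain the constant.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:base}, for every integer $D\ge2$, a mixture with at most $D(L+1)$ parallel runs achieves, for all $S\le T$,
\begin{align*}
\frac{R_{S,T}}{S}\le\Big(K+\frac2\alpha\Big)\Lambda_D\Big(\frac TS\Big)+O\Big(1+\log_D\frac TS\Big).
\end{align*}
\begin{proof}
Start a run in every round $s$. If $2^\nu$ is the largest power of two dividing $s$, keep the run for $2^{\nu+1}D$ rounds. At most $D$ runs are alive for each $\nu$. A run that has completed $u$ rounds passes the fraction $1/(u+1)$ of its weight to the new run and keeps the rest. Following a run for its first $m$ rounds and then leaving it has weight $1/(m(m+1))$. By Lemma~\ref{lem:mix} and Assumption~\ref{ass:base}, such a piece contributes at most $(K+2/\alpha)\log m+O(1)$ to the regret.

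Consider an oracle segment $[a,b]$ of length $n$. Let $\nu\ge0$ be least with $2^{\nu+1}D\ge n$, and let $s$ be the first multiple of $2^\nu$ with $s\ge a$. Then $s-a<n/D$, and the run started at $s$ lives through $b$. Take $[s,b]$ as a piece and repeat on $[a,s-1]$. Piece number $j=0,1,\ldots$ has length at most $n/D^j$.

Put $y=T/S$. Over all segments, the number of pieces is at most $\sum_j\min(S,T/D^j)\le S(3+\log_Dy)$. By concavity, the logarithms of their lengths sum to at most
\begin{align*}
S\sum_{j\ge0}\log(1+y/D^j)\le S\big(\Lambda_D(y)+4+\log_Dy\big),
\end{align*}
which concludes the proof.
\end{proof}
\end{theorem}

\section{Problem Design}\label{sec:design}
Fix a predicate $Q$ and an integer $\kappa\ge1$. We define a problem $\mathcal P(Q,\kappa)$ with estimations in $[-1,1]$, outcomes in $\{-1,0,1\}$ and the square loss. As in \cite{assos}, we measure an estimation by its \emph{gain} over the zero estimation,
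\begin{align*}
g_t(\theta)\triangleq l_t(0)-l_t(\theta)=2\theta x_t-\theta^2\le1.
\end{align*}
A \emph{win} of an expert is a round in which its gain is positive.

\subsection{Expert Design}
The side information $\lambda_t$ is one of the messages
\begin{align*}
\idle,\qquad\call(s,j,v),\qquad\query(j,q),
\end{align*}
where $s\le t$ is a round, $j\in\{0,\ldots,L\}$ is a \emph{channel}, $v$ is a key and $q$ is a query.

The experts are specialists in the spirit of \cite{freund}, and they abstain by estimating $0$. There is one expert $(s,w)$ for every \emph{birth time} $s\in\{1,\ldots,T\}$ and every $w\in\{-1,0,1\}^T$. Its own calls are the calls whose first entry is $s$. A message takes effect before the estimation of its round. The expert obeys four rules.
\begin{enumerate}
\item It estimates $0$ before round $s$, while it rests, and after it retires.
\item Otherwise, it estimates $w_t$ if it has not yet been called. If its latest call is $\call(s,j,v)$, it estimates $1$ when $\lambda_t=\query(j,q)$ with $Q(v,q)=1$, and $0$ in all other rounds.
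\item After its $i^{th}$ win since its latest call (since its birth, if there is no call), it rests for the next $2^{\lceil i/\kappa\rceil}$ rounds. A call of its own ends the rest.
\item It retires permanently when its total gain since round $1$ becomes positive, or when a call with first entry $s'<s$ arrives in a round $t\ge s$.
\end{enumerate}
The expert $(T,0)$ always estimates $0$. We call it the zero expert.

Rule 3 limits what an expert can gain between its calls. Rule 4 arranges the birth times as a stack, in which a call removes everything above the called entry. Together, they let a static learner watch a single key.

\subsection{Logarithmic Regret Base Algorithm}
\begin{lemma}\label{lem:base}
$\mathcal P(Q,\kappa)$ satisfies Assumption~\ref{ass:base} with $K=\kappa+5$. The base algorithm is deterministic and takes $L^{O(1)}$ steps in every round.
\begin{proof}
Let the run start in round $a$. It \emph{accepts} a call if no earlier call of the run has a smaller first entry. It simulates one \emph{shadow} expert, which estimates $0$ until the first accepted call. From then on, the shadow follows rules 2 and 3, treats the accepted calls as its own, estimates $0$ while resting, and never retires.

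The algorithm mixes the zero estimation and the shadow by Lemma~\ref{lem:mix}. The initial state is the zero estimation, and the state changes before the $u^{th}$ round of the run with probability $1/(u+1)$. A round needs at most one evaluation of $Q$ and $L^{O(1)}$ other steps.

Let $b=a+n-1$. A path with at most two changes has weight at least $n^{-2}\prod_{u=1}^n\frac u{u+1}\ge1/(2n^3)$. Hence, for every interval $I\subseteq[a,b]$, possibly empty, the gain of the algorithm on $[a,b]$ is at least the gain of the shadow on $I$ minus $2\ln(2n^3)$.

We claim that, for every expert $(s,w)$, there is an $I$ such that the expert's gain on $[a,b]$ exceeds the shadow's gain on $I$ by at most $1+\kappa\log n$.

If $s\ge a$, the expert's gain on $[a,b]$ is its total gain up to round $b$. This is at most $1$ by rule 4, so $I=\emptyset$ works.

Let $s<a$. Let $t_2$ be the first round of $[a,b]$ in which the expert is retired when it estimates, or $b+1$ if there is none. Let $t_1$ be the first round of $[a,t_2)$ in which it is called, or $t_2$ if there is none.

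Suppose that it has $m\ge2$ wins in $[a,t_1)$. By rule 3, the last two are more than $2^{(m-1)/\kappa}$ rounds apart, so $m\le1+\kappa\log n$. Hence its gain on $[a,t_1)$ is at most $1+\kappa\log n$.

By rule 4, no call in $[a,t_2)$ has a first entry below $s$. Therefore the accepted calls in $I=[t_1,t_2)$ are exactly those with first entry $s$, starting with the call at $t_1$. That call gives the expert and the shadow the same state, so they agree throughout $I$. The expert gains nothing from $t_2$ on, which proves the claim.

The regret is at most $1+\kappa\log n+2\ln(2n^3)+o(1)$, which is at most $(\kappa+5)\log n+3$.
\end{proof}
\end{lemma}

\section{Adversary Design}\label{sec:adv}
\begin{theorem}\label{thm:main}
Let $\A$ be a deterministic algorithm for $\mathcal P(Q,\kappa)$ with complexity $C$, where $1\le C\le T$. Let $2\le S\le T/L^5$, and let $2\le D\le T$ be an integer with $H_Q(D)>CL^3$. Then, on some input,
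\begin{align*}
R_{S,T}\ge(S-1)\left(\kappa\,\Lambda_D\Big(\frac T{SL^5}\Big)-1\right).
\end{align*}
\end{theorem}

The proof occupies this section. The adversary gives the keys of a set $V$ to a group of experts and reads the learner's estimation as an answer to the question whether a query matches $V$. A wrong ``no'' lets an expert win while the learner gains almost nothing. A wrong ``yes'' costs the learner either loss or time. If wrong answers are always available, some expert collects logarithmically many wins and advances to a contest among such winners. If at some point none is available, the learner's memory answers search queries for half of $V$.

\subsection{The Contests}
Fix a nonempty set $V$ of at most $D$ keys. Define
\begin{align*}
M&=\frac T{SL^5},&k&=\lfloor\log_DM\rfloor,\\
m_j&=\frac M{D^j},&E_j&=1+\lfloor\kappa\log m_j\rfloor\quad(0\le j\le k),\\
P&=\sum_{j=0}^kE_j,&\eta&=\frac1{2PM}.
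\end{align*}
Since $P\le(L+1)(\kappa L+1)$, for large $L$ we have
\begin{align}
P\ge\kappa\Lambda_D(M),\qquad28P\le L^5,\qquad2P^2\le L^5.\label{eq:P}
\end{align}
The rests of rule 3 satisfy
\begin{align}
2^{\lceil i/\kappa\rceil}\le\lfloor2m_j\rfloor\quad\text{for }1\le i<E_j.\label{eq:rest}
\end{align}

A \emph{blank} round has the message $\idle$ and the outcome $0$.

\begin{definition}
At a given point of the game, $\A$ \emph{flags} $q$ on channel $j$ if, on receiving $\query(j,q)$ in the coming round, it would take more than $4C$ steps or would output an estimation above $\eta$.
\end{definition}

The procedure $\Build(j)$ plays some rounds and returns an expert. The procedure $\Build(k)$, begun in round $s$, first plays $P$ blank rounds. It then plays $E_k$ \emph{sign} rounds, separated by $\lfloor2m_k\rfloor$ blank rounds. A sign round has the message $\idle$ and an outcome $x_t\in\{-1,1\}$ with $x_t\theta_t\le0$. The procedure returns $(s,w)$, where $w_t=1$ in the first $P$ rounds, $w_t=x_t$ in the sign rounds, and $w_t=0$ elsewhere.

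For $j<k$, $\Build(j)$ is Algorithm~\ref{alg:build}. We call the experts $e_v$ its \emph{candidates}.

\begin{algorithm}[!t]
\caption{$\Build(j)$ for $j<k$}\label{alg:build}
\begin{algorithmic}[1]
\FOR{each $v\in V$}
\STATE $e_v=(s_v,w_v)\leftarrow\Build(j+1)$
\STATE Play $\call(s_v,j,v)$ with outcome $0$
\ENDFOR
\WHILE{no $e_v$ has $E_j$ wins since its call in line 3}
\STATE $U\leftarrow\{v:e_v\text{ does not rest in the coming round}\}$
\IF{$|U|<|V|/2$}
\STATE \emph{Wait:} play $\lfloor2m_j\rfloor$ blank rounds
\ELSIF{some $q$ matches $U$ and is not flagged on channel $j$}
\STATE \emph{Miss:} play $\query(j,q)$ with outcome $1$
\ELSIF{some $q$ does not match $V$ and is flagged on channel $j$}
\STATE \emph{False alarm:} play $\query(j,q)$, with outcome $-1$ if $\theta_t>\eta$ and outcome $0$ otherwise
\ELSE
\STATE Halt the whole construction as \emph{stuck}
\ENDIF
\ENDWHILE
\RETURN an $e_v$ with $E_j$ wins since its call
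\end{algorithmic}
\end{algorithm}

The adversary runs $\Build(0)$ a total of $S-1$ times and fills the remaining rounds with blanks. If round $T$ ends first, we say that it is \emph{cut off}. Since $\A$ is deterministic, an adversary that is not stuck defines one fixed input.

\begin{lemma}\label{lem:inv}
In $\Build(j)$, no candidate retires, and no candidate wins between its call and the start of the while loop. On completion, $\Build(j)$ returns an unretired expert $(s,w)$, born during the procedure, whose total gain is $-P+\sum_{i=j}^kE_i$. The gain of this expert is nonnegative in every round $t\ge s+P$ of the game.
\begin{proof}
We use downward induction on $j$ and add two claims: all calls made in $\Build(j)$ name birth times inside it, and all of its queries use channels at least $j$.

For $j=k$, there are no calls or queries. The returned expert gains $-1$ in each of the first $P$ rounds. By \eqref{eq:rest}, it does not rest in any sign round, so it gains $1$ in each. Its total gain never exceeds $-P+E_k\le0$.

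Let $j<k$. From the return of $e_v$ to the end of $\Build(j)$, every call names $s_v$ or a later birth time, so no call retires $e_v$. Between its call and the while loop, all queries use channels above $j$, so it estimates $0$. In the loop, it can estimate $1$ only in a miss, where it gains $1$. It has at most $E_j$ wins there, so its total gain stays at most $-P+\sum_{i\ge j}E_i\le0$ and it does not retire. The returned candidate has exactly $E_j$ wins. The two added claims follow from the inductive hypothesis and the description of Algorithm~\ref{alg:build}.

For the last statement, consider a round $t\ge s+P$. Before its first call, the expert has a nonzero estimation only in its sign rounds. Afterwards its key lies in $V$, so it has a nonzero estimation only in misses. It gains $1$ in both cases.
\end{proof}
\end{lemma}

\subsection{Number of Rounds}
\begin{lemma}\label{lem:count}
The $S-1$ runs of $\Build(0)$, complete or not, contain at most $(S-1)PM$ misses and at most $T/4$ rounds that are not false alarms.
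\begin{proof}
Consider one run of $\Build(j)$ with $j<k$, without its recursive calls. By Lemma~\ref{lem:inv}, every miss gives a win to a candidate. While the loop continues, the candidates have at most $|V|(E_j-1)$ wins in total. Hence there are at most $DE_j$ misses.

No candidate rests at the start of the loop or, by \eqref{eq:rest}, after a wait. Each wait is therefore preceded by more than $|V|/2$ new wins, so there are at most $2E_j$ waits. Since $D\le m_j$, the calls, misses and waits take at most $D+DE_j+4E_jm_j\le6E_jm_j$ rounds.

A run of $\Build(k)$ takes at most $(P+3E_k)m_k$ rounds. Each run of $\Build(0)$ contains at most $D^j=M/m_j$ runs of $\Build(j)$. It thus has at most $\sum_{j<k}D^{j+1}E_j\le PM$ misses and at most $7PM$ rounds other than false alarms. Finally, $7PMS\le T/4$ by \eqref{eq:P}.
\end{proof}
\end{lemma}

\subsection{Regret Analysis}
\begin{lemma}\label{lem:regret}
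If the adversary is not stuck, its input forces $R_{S,T}\ge(S-1)(P-1)$.
\begin{proof}
In a miss, $\theta_t\le\eta$, so $\A$ gains at most $2\eta$. By Lemma~\ref{lem:count}, it gains at most $S-1$ in all misses together. In every other round, $x_t\theta_t\le0$, so its gain is nonpositive.

Suppose that all $S-1$ runs of $\Build(0)$ are completed, and let $(s_r,w_r)$ be the expert returned by run $r$. The oracle starts with the zero expert and switches to $(s_r,w_r)$ in round $s_r+P$. This expert has total gain $-P$ just before that round and, by Lemma~\ref{lem:inv}, total gain $0$ at the end of run $r$. It loses nothing afterwards. Hence the oracle gains at least $(S-1)P$, and the bound follows.

Suppose that the adversary is cut off. By Lemma~\ref{lem:count}, at least $3T/4$ rounds are false alarms. Fewer than $T/4$ rounds take more than $4C$ steps, because the total time is at most $TC$. Thus, at least $T/2$ false alarms have $\theta_t>\eta$ and $x_t=-1$, and $\A$ gains less than $-2\eta$ in each. Its regret against the zero expert is at least
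\begin{align*}
\eta T-(S-1)=\frac{SL^5}{2P}-(S-1)\ge(S-1)(P-1),
\end{align*}
where we used \eqref{eq:P}.
\end{proof}
\end{lemma}

\subsection{Construction of the Index}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the regret of $\A$ is below the stated bound on every input. By Lemma~\ref{lem:regret} and \eqref{eq:P}, the adversary gets stuck for every nonempty set $V$ of at most $D$ keys. At that point, there are a channel $j$ and a set $U\subseteq V$ with $|U|\ge|V|/2$ such that, for every query $q$,
\begin{align}
q\text{ matches }U\ \Rightarrow\ q\text{ is flagged}\ \Rightarrow\ q\text{ matches }V.\label{eq:test}
\end{align}

We store $j$, $\eta$, the past inputs, and the program and state of $\A$. The past inputs extend to a complete input, so $\A$ has written at most $TC$ words. We keep them as a sorted list of addresses and contents. All of this takes $O(T^2)$ words.

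To decide whether $q$ is flagged, we simulate $\A$ from the stored state on $\query(j,q)$ for at most $4C$ steps. Reads use binary search, and writes go to a temporary search tree. This test takes $O(CL)$ steps and leaves the table unchanged.

Now let $V_0$ be any set of at most $D$ keys. While $V_i$ is nonempty, apply the above to $V_i$ to obtain a test and a set $U_i$, and put $V_{i+1}=V_i\setminus U_i$. This ends after at most $L+1$ tests, and the sets $U_i$ cover $V_0$. By \eqref{eq:test}, a query matches $V_0$ if and only if one of the tests flags it.

We have built an index for $V_0$ with $O(LT^2)\le T^3$ words and query time $O(CL^2)\le CL^3$. This contradicts $H_Q(D)>CL^3$.
\end{proof}

\section{Sub-Quadratic Complexity Forces Sub-Optimal~Per~Switch~Regret}\label{sec:poly}
For $0\le\sigma<1$ and $\gamma>0$, let
\begin{align*}
\Psi(\sigma,\gamma)\triangleq\sum_{j\ge0}(1-\sigma-j\gamma)_+.
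\end{align*}

\begin{corollary}\label{cor:poly}
Let $Q$ be $\delta$-hard, $K=\kappa+5$, $0<\gamma<\delta$ and $2\le S=T^{\sigma+o(1)}$. Every deterministic algorithm for $\mathcal P(Q,\kappa)$ with total time at most $T^{1+\gamma+o(1)}$ has, on some input,
\begin{align*}
R_{S,T}\ge(S-1)\big((K-5)\Psi(\sigma,\gamma/\delta)-o(1)\big)\log T.
\end{align*}
One such algorithm has, on every input,
\begin{align*}
R_{S,T}\le S\big((K+4)\Psi(\sigma,\gamma)+o(1)\big)\log T.
\end{align*}
\begin{proof}
If $D=T^{\beta+o(1)}$ with $\beta>0$ and $y=T^{1-\sigma+o(1)}$, then $\Lambda_D(y)=(\Psi(\sigma,\beta)+o(1))L$.

For the lower bound, fix $\beta\in(\gamma/\delta,1)$ and put $D=\lceil T^\beta\rceil$. Then $H_Q(D)>CL^3$ for large $T$, so Theorem~\ref{thm:main} applies. Let $\beta$ decrease to $\gamma/\delta$ and use the continuity of $\Psi$.

For the upper bound, use Lemma~\ref{lem:base} and Theorem~\ref{thm:upper} with $D=\lceil T^\gamma\rceil$ and $\alpha=\frac12$.
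\end{proof}
\end{corollary}

\begin{remark}
For $\delta=1$, the ratio of the two bounds tends to $1$ as $K$ and $S$ grow. An algorithm that is told the switching times can restart the base algorithm and pay about $K\log T$ per segment. For $S=T^{o(1)}$, the price of not being told, in time $T^{1+\gamma}$, is therefore the factor $\Psi(0,\gamma)$. It equals $2-\gamma$ for $\frac12\le\gamma\le1$, and $(r+1)/2$ for $\gamma=1/r$ with integer $r$. The quadratic time mixture attains the factor $1$ in this limit, and no deterministic algorithm with a smaller time exponent does.
\end{remark}

\section{Near-Linear Complexity Forces Super-Logarithmic~Per~Switch~Regret}\label{sec:near}
\begin{corollary}\label{cor:near}
Let $Q$ be $\delta$-hard for some $\delta>0$. Every deterministic algorithm for $\mathcal P(Q,\kappa)$ with complexity $C=T^{o(1)}$ has worst-case regret
\begin{align*}
R_{2,T}=\omega(\log T).
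\end{align*}
If $Q$ is strongly $\delta$-hard, the worst-case regret is
\begin{align*}
R_{2,T}=\Omega\left(\frac{\log^2T}{\log(C\log T)}\right).
\end{align*}
\begin{proof}
Corollary~\ref{cor:poly} applies for every small $\gamma>0$, and $\Psi(0,\gamma/\delta)\ge\delta/(2\gamma)$. This gives the first bound.

For the second, take $D=\lceil(CL^c)^{1/\delta}\rceil$, with the constant $c$ large enough that $H_Q(D)>CL^3$. Then apply Theorem~\ref{thm:main} and \eqref{eq:Lambda}.
\end{proof}
\end{corollary}

\begin{remark}
For a strongly hard predicate, such as that of Example~\ref{ex:coord}, neither half of the guarantee of \cite{gokcesu} can be made exact by a deterministic algorithm. Near-linear time excludes logarithmic regret, even for one switch. Time $T\log^{O(1)}T$ excludes near-logarithmic regret, since it forces $\Omega(\log^2T/\log\log T)$. Theorem~\ref{thm:upper} with $D=L$ attains this order.
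\end{remark}

\section{Randomization Does Not Restore Logarithmic~Per~Switch~Regret}\label{sec:rand}
Here the input is fixed before the algorithm draws its random bits. We use a variant $\mathcal P_{\log}(Q)$, in which one win is already worth $\Theta(\log T)$.

The outcomes are in $\{0,1\}$, the estimation $\theta\in(0,1)$ is the probability of the outcome $1$, and the loss is the log-loss in bits. Put $\varepsilon=2^{-\lfloor L/4\rfloor}$ and define gains by $g_t(\theta)=l_t(\varepsilon)-l_t(\theta)$. The experts are those of Section~\ref{sec:design}, with three changes:
\begin{itemize}
\item the estimations $0$ and $1$ become $\varepsilon$ and $\frac12$;
\item the sequence $w$ ranges over $(0,1)^T$;
\item after a win, an expert rests until its next call.
\end{itemize}

A win gains at most $L/4$, and an expert has at most one win between calls. The proof of Lemma~\ref{lem:base} therefore holds with $L/4$ in place of $1+\kappa\log n$. It gives a base algorithm with $L^{O(1)}$ steps per round and regret at most $L/4+\log(2n^3)+o(1)\le4\log T$ on every interval. This bound depends on the horizon, unlike Assumption~\ref{ass:base}. The quadratic time mixture still has $O(\log T)$ regret per switch.

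\begin{theorem}\label{thm:rand}
Let $Q$ be short and $\delta$-hard, let $0<\gamma<\frac12$, and put $k=\lfloor\log_{5/\delta}(1/(2\gamma))\rfloor$. Every randomized algorithm for $\mathcal P_{\log}(Q)$ with complexity $C=T^\gamma$ has, on some fixed input,
\begin{align*}
\E R_{2,T}\ge k\Big(\frac{\log T}4-5\Big)-1.
\end{align*}
\begin{proof}
Replace each estimation $\theta_t$ by $\max(\theta_t,T^{-2})$. This increases the total loss by less than $1$, which accounts for the last term. All expectations below are over the random bits, for the fixed inputs chosen so far.

Given the message of the coming round, let $G_x$ be the learner's gain if the outcome is $x$. Then $G_1$ lies in an interval of length $2L$ with upper end $\log(1/\varepsilon)$. Nonnegativity of relative entropy gives
\begin{align}
\varepsilon G_1+(1-\varepsilon)G_0\le0.\label{eq:kl}
\end{align}
Hence some outcome has $\E G_x\le0$. We call it \emph{safe}, and we play a safe outcome unless stated otherwise.

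\emph{Parameters.} Put $N_0=1$, $D_j=\lceil(CN_j)^{3/\delta}\rceil$ and $N_{j+1}=N_jD_j$. Then $CN_{j+1}\le(CN_j)^{5/\delta}$, so $CN_k\le\sqrt T$. By hardness, for each $j<k$ there is a set $V_j$ of at most $D_j$ keys that has no index with query time $C^2N_j^3$.

\emph{Construction.} The procedure $\Build(k)$ plays one $\idle$ round $s$. It returns $(s,w)$, where $w_s$ is chosen to have gain $-kL$, and $w_t=\varepsilon$ elsewhere.

For $j<k$, $\Build(j)$ creates and calls one candidate for each key of $V_j$, as in lines 1--4 of Algorithm~\ref{alg:build}. Put $\eta=1/N_j$ and $\tau=8LCN_j$. For the message $\query(j,q)$ in the coming round, let $Z_q=G_1$ if the learner answers within $\tau$ steps, and $Z_q=\log(1/\varepsilon)$ otherwise. Thus $Z_q\ge G_1$. Repeat the first of the following cases that applies.

(i) Some $q$ matches $V_j$ and has $\E Z_q\le3\eta$. Play it with outcome $1$ and return a candidate whose key it matches. That candidate gains $\log(1/(2\varepsilon))\ge L/4-2$. The learner's expected gain is at most $3\eta$.

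(ii) Some $q$ does not match $V_j$ and has $\E Z_q\ge2\eta$. Play it. If $\E G_1\ge\eta$, use the outcome $0$. By \eqref{eq:kl}, the learner's expected gain is then at most $-\varepsilon\eta\le-T^{-3/4}$. Otherwise, use a safe outcome. In this case $\E[Z_q-G_1]\ge\eta$, so the learner exceeds $\tau$ steps with probability at least $\eta/(2L)$. The expected time of the round is then at least $4C$.

\emph{One of the cases always applies.} Otherwise, $\E Z_q>3\eta$ for all queries that match $V_j$, and $\E Z_q<2\eta$ for all others. Let $d=L^{O(1)}$ bound the query length. Take $J=O(dL^2N_j^2)$ independent executions of the learner on the inputs so far.

By Hoeffding's inequality and a union bound over the queries, with probability at least $\frac34$ the average of $Z_q$ over the executions is within $\eta/4$ of $\E Z_q$ for every $q$. By Markov's inequality, with probability at least $\frac12$ the executions have used at most $2JTC$ steps so far. Fix random bits for which both events hold.

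Store the past inputs, the $J$ states and the random bits for the next $\tau$ steps of each execution. Since $CN_j^2\le T$, this takes $T^2L^{O(1)}\le T^3$ words. Given $q$, compute the average of $Z_q$ to within $\eta/8$ and compare it with $5\eta/2$. This is an index for $V_j$ with query time $J\tau L^{O(1)}=CN_j^3L^{O(1)}<C^2N_j^3$, a contradiction.

\emph{Regret.} Run $\Build(0)$ once, and fill any remaining rounds with $\idle$ messages. Every choice depends only on expectations, so the input is fixed. There are at most $N_j$ runs of $\Build(j)$. Hence the learner's expected gain over all rounds of case (i) is at most $3k$. It is nonpositive in every other round.

Suppose that $\Build(0)$ is completed. The total gain of a candidate never exceeds $-kL+kL/4\le0$, so no candidate retires during its contest, as in Lemma~\ref{lem:inv}. After its birth round, the returned expert has $k$ wins and otherwise estimates $\varepsilon$. The oracle that switches to it from the constant estimation $\varepsilon$ at that point gains at least $k(L/4-2)$. The expected regret is at least $k(L/4-5)$.

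Suppose that round $T$ ends first. At most $(2k+1)\sqrt T\le T/4$ rounds lie outside case (ii), and at most $T/4$ rounds have expected time at least $4C$. In each of the remaining rounds, which number at least $T/2$, the learner's expected gain is at most $-T^{-3/4}$. Its expected regret against the constant estimation $\varepsilon$ is at least $T^{1/4}/2-3k$, which exceeds the claimed bound for large $T$.
\end{proof}
\end{theorem}

\begin{remark}
Since $k\to\infty$ as $\gamma\to0$, Assumption~\ref{ass:hard} also excludes randomized algorithms with near-linear time and logarithmic regret per switch. Theorem~\ref{thm:rand} gives the order $\log(1/\gamma)\log T$, and we do not prove a matching upper bound.
\end{remark}

\section{Conclusion}\label{sec:con}
We constructed mixable problems with a fast logarithmic regret base algorithm on which improved tracking yields improved search. For a $1$-hard predicate and a slowly growing number of switches, the best deterministic regret per switch in time $T^{1+\gamma}$ lies asymptotically between $(K-5)\Psi(0,\gamma)\log T$ and $(K+4)\Psi(0,\gamma)\log T$. Any positive hardness exponent excludes logarithmic regret per switch in near-linear time. The deterministic bounds are unconditional for long random-access side information. For short side information, and for randomized algorithms, the bounds rest on the hardness of a short predicate.

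Our expert classes are designed for the reduction. The results limit what can be guaranteed from mixability and a fast static solver alone. They do not exclude faster algorithms for more structured problems, such as Lipschitz exp-concave losses over a convex set of fixed dimension.

\end{document}
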